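# Minimax Optimal Best Arm Identification for Clustered Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ agents faces one of $M$ unknown $K$-armed bandits, and a learner must find every agent's best arm with error probability at most $\delta$. Yash, Karamchandani and Ghosh (2025) bounded the sample complexity of this problem to within logarithmic factors when $M$ is a constant. We determine the minimax sample complexity up to a universal constant, for every $M$. Suppose the clusters are balanced, their best arms are distinct, and all gaps are at least $\Delta$. Then the answer is
$$\Theta\Big(\Delta^{-2}\Big[MK\log\tfrac M\delta+NM+N\sqrt M\log\tfrac N\delta\Big]\Big).$$
The factor $\sqrt M$ is the average number of arms needed to certify an agent's cluster. It disappears under the additional separation assumption of the earlier work. For $K\ge 2M$ we also obtain the tight dependence on both separation parameters and on the smallest and largest cluster sizes. The upper bound comes from a new algorithm, `BAI-Wit`, and the lower bound from five families of Gaussian instances.

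## 1 Introduction

Best arm identification (BAI) is the basic pure exploration problem for multi-armed bandits. In its federated form, many agents collect samples and a central learner coordinates them. When the agents are heterogeneous, as the users of a recommendation platform are, collaboration helps only if they share some structure. A simple model is that they fall into a few unknown clusters, with all members of a cluster facing the same bandit.

Yash, Karamchandani and Ghosh (2025), hereafter YKG, formulated fixed-confidence BAI in this model, and theirs is the closest work to ours. Their algorithm `BAI-Cl` first finds the $M$ best arms and then lets each remaining agent choose among them. A variant, `BAI-Cl++`, uses an extra assumption to confirm an agent's choice by pulling a single arm. They also prove a lower bound of order $\max\{M(K-M),N\}\Delta^{-2}\log(1/\delta)$.

For large $N$, these upper and lower bounds differ by a factor that grows with $M$. They also leave open whether the extra assumption makes the problem easier, and what unequal cluster sizes cost. We answer these questions in the minimax sense.

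### 1.1 Our Contributions

*Algorithm Design:* Our algorithm `BAI-Wit` keeps the two-phase order of `BAI-Cl` and adds three ingredients. First, an agent confirms its cluster on a *witness set* of arms, of average size $O(\sqrt M)$. Second, each arm is examined at the fine accuracy $\Delta$ in at most one cluster. Third, each agent keeps its current guess under the control of a random walk, so that it rarely has to search again.

*Theoretical Guarantees:* We prove that `BAI-Wit` is correct and bound its sample complexity for arbitrary cluster sizes, which it does not need to know (Theorems 4.1 and 4.2).

*Lower Bound and Optimality:* We prove a matching lower bound, including all logarithmic factors (Theorems 5.1 and 5.2). The table compares worst-case bounds for balanced clusters when the gap and separation parameters equal $\Delta$. It omits the common factor $\Delta^{-2}$ and the iterated logarithms in the bounds of YKG.

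| | Without the extra assumption | With the extra assumption |
|---|---|---|
| YKG, upper | $MK\log\frac M\delta\log\frac K\delta+NM\log\frac N\delta$ | $MK\log\frac M\delta\log\frac K\delta+NM\log M+N\log\frac N\delta$ |
| YKG, lower | $(M(K-M)+N)\log\frac1\delta$ | $(M(K-M)+N)\log\frac1\delta$ |
| This paper, upper and lower | $MK\log\frac M\delta+NM+N\sqrt M\log\frac N\delta$ | $MK\log\frac M\delta+NM+N\log\frac N\delta$ |

The paper is theoretical and reports no experiments. All proofs are in the Appendix.

## 2 Problem Setup

We use the model of YKG. There are $N$ agents, $M\ge2$ bandits and $K\ge M$ arms. An unknown map $\mathcal M:[N]\to[M]$ assigns agents to bandits. Bandit $m$ has $n_m\ge1$ agents, and $n_{\min}$ and $n_{\max}$ denote the extreme sizes.

When agent $i$ pulls arm $k$, it receives an independent reward $X$ with mean $\mu_{\mathcal M(i),k}\in\mathbb R$. Rewards are 1-subGaussian, meaning that $\mathbb E e^{s(X-\mathbb EX)}\le e^{s^2/2}$ for all $s$. Bandit $m$ has a best arm $k_m^*$, and $\mu_{m,k_m^*}-\mu_{m,k}\ge\Delta$ for all $k\ne k_m^*$.

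**Assumption 2.1.** For all $a\ne b$, $\ \mu_{b,k_b^*}-\mu_{b,k_a^*}\ge\eta$.

**Assumption 2.2.** For all $a\ne b$, $\ |\mu_{a,k_a^*}-\mu_{b,k_a^*}|\ge\eta_1$.

The first is the standing assumption of YKG, and the second is their extra assumption for `BAI-Cl++`. We take $0<\Delta\le\eta\le1$ and $0\le\eta_1\le1$. Requiring $\Delta\le\eta$ loses nothing, because distinct best arms already give Assumption 2.1 with $\eta=\Delta$. Setting $\eta_1=0$ removes Assumption 2.2, and we then read $\eta_1^{-2}$ as $\infty$.

The learner adaptively chooses agent–arm pairs, stops after $T$ pulls, and outputs one arm for each agent. It is *$\delta$-PC* if, on every instance, it stops with some wrong output with probability at most $\delta$.

Fix integers $\underline n,\overline n$ with
$$1\le\underline n\le \frac N{2M},\qquad \frac{2N}M\le\overline n\le N .$$
Let $\mathcal C$ be the class of all instances as above whose cluster sizes lie in $[\underline n,\overline n]$. The class is *balanced* if $\underline n=\lfloor N/(2M)\rfloor$ and $\overline n=\lceil 2N/M\rceil$. The choice $\underline n=1$, $\overline n=N$ leaves the sizes unrestricted. The minimax sample complexity is
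$$T^*=\inf_{\text{algorithms }\delta\text{-PC on }\mathcal C}\ \sup_{\nu\in\mathcal C}\ \mathbb E_\nu[T].$$

Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide universal constants only. We write
$$\bar\eta=\max\{\eta,\eta_1\},\qquad \rho=\min\Big\{\frac K{\eta^2},\frac1{\eta_1^2}\Big\},\qquad V(n)=\min\Big\{\frac{N\sqrt M+nM}{\eta^2},\frac N{\eta_1^2}\Big\}.$$

## 3 Related Work

*Best arm identification:* We use median elimination (Even-Dar et al., 2002) and the change-of-measure inequality of Kaufmann et al. (2016). The idea of guessing at constant confidence and then verifying appears in Karnin (2016) and in `BAI-Cl++`. Finding cluster representatives by coupon collecting is taken from `BAI-Cl`.

*Clustered bandits:* Chawla et al. (2023) and Pal et al. (2023) minimize regret for clustered agents. Yang et al. (2024) and Thuot et al. (2025) recover a partition when each sample reveals a whole noisy vector. Graf et al. (2025) observe one coordinate at a time, as we do, and treat two clusters. Their bounds contain a cost for discovering the smaller cluster, which is the analogue of our term involving $\underline n$. We know of no improvement to the bounds of YKG for general $M$.

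*Witness sets and noisy queries:* Kushilevitz et al. (1996) proved that in a family of $M$ binary vectors, $O(\sqrt M)$ coordinates suffice on average to tell a member from all the others, and that this is tight. Proposition A.3 adapts their argument to estimated real vectors, and our hardest instances are modelled on their point–line example. Our random walk is a version of the backtracking walk of Feige et al. (1994). Our lower bounds use Fano-type averaging, as in Gerchinovitz et al. (2020). Similar logarithmic factors occur in lower bounds for noisy Boolean queries (Wang et al., 2024; Gu et al., 2025) and in Thuot et al. (2025).

## 4 Algorithm: `BAI-Wit`

The algorithm uses two standard routines, recalled in Appendix A.1. Given a set $A$ of 1-subGaussian sources, $\mathrm{ME}(A,\epsilon,\gamma)$ returns a source whose mean is within $\epsilon$ of the largest. The routine $\mathrm{Max}(A,\epsilon,\gamma)$ estimates the largest mean to within $\epsilon$. Each fails with probability at most $\gamma$ and takes $O(|A|\epsilon^{-2}\log(2/\gamma))$ samples.

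A subscript $i$ means that agent $i$ does the pulling, and an omitted $\gamma$ equals $1/40$. Every call uses fresh samples. We fix $\varepsilon=\eta/16$.

**Learning a new bandit.** The learner keeps the set $S$ of best arms found so far, and a pool $U$ containing those not yet found. By Assumption 2.1, an arm that is nearly best in one bandit is not best in any other. Such an arm can therefore leave the pool permanently.

> **Algorithm 1: $\mathrm{Enroll}(i)$**, with $\gamma=\delta/(8M)$
> 1. Set $\hat v\leftarrow\mathrm{Max}_i([K],\varepsilon,\gamma)$.
> 2. Agent $i$ pulls each arm $\lceil2\varepsilon^{-2}\log(2M/\gamma)\rceil$ times. Let $\hat\mu$ be the vector of averages.
> 3. Set $Q\leftarrow\{k\in U:\hat\mu_k\ge\hat v-\eta/2\}$ and $U\leftarrow U\setminus Q$. If $Q=\emptyset$, halt with an arbitrary output.
> 4. Set $c\leftarrow\mathrm{ME}_i(Q,\Delta/2,\gamma)$. Add $c$ to $S$ and store $\hat\mu^c\leftarrow\hat\mu$.
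> 5. If $\eta_1^{-2}\le K\eta^{-2}$, store $v_c\leftarrow\mathrm{Max}_i(\{c\},\eta_1/8,\gamma)$.

**Witness sets.** Once $|S|=M$, the learner computes for each $c\in S$ a set $W_c\subseteq S$ on which $\hat\mu^c$ differs from every other stored vector. Write $\|u\|_A=\max_{k\in A}|u_k|$. For $c\in A\subseteq S$, let
$$B(c,A)=\{c'\in S\setminus A:\ \|\hat\mu^c-\hat\mu^{c'}\|_A<7\varepsilon\}.$$

> **Algorithm 2: Witness sets**, with $s=\lceil\sqrt M\rceil$
> 1. While more than $s$ arms of $S$ have no witness set, let $A$ consist of any $s$ of them. Choose $c\in A$ minimizing $|B(c,A)|$, and set $W_c\leftarrow A\cup B(c,A)$.
> 2. Let $A$ be the set of remaining arms. Set $W_c\leftarrow A\cup B(c,A)$ for every $c\in A$.

**Checking and guessing.** There are three ways to check whether $c\in S$ is the best arm of agent $i$.

- The *full check* passes if $\mathrm{Max}_i([K],\varepsilon)-\mathrm{Max}_i(\{c\},\varepsilon)\le\eta/2$.
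- The *value check* passes if $|\mathrm{Max}_i(\{c\},\eta_1/8)-v_c|\le\eta_1/2$.
- The *witness check* applies $\mathrm{Max}_i$ with accuracy $\varepsilon$ to the $2|W_c|$ sources $\pm(\text{reward of arm }k-\hat\mu^c_k)$, $k\in W_c$. It passes if the result is at most $3\varepsilon$.

In the first phase, $\mathrm{Check}(i,c)$ is the value check if $\eta_1^{-2}\le K\eta^{-2}$, and the full check otherwise. In the second phase, it is the value check if $\eta_1^{-2}\le|W_c|\eta^{-2}$, and the witness check otherwise.

If $\eta_1\le\eta$, then $\mathrm{Guess}(i)$ returns $\mathrm{ME}_i(S,\eta/2)$. Otherwise it runs $\mathrm{ME}$ with accuracy $1/2$ on the sources $\mathbf 1\{\text{the value check of }(i,c)\text{ passes}\}$, $c\in S$, and returns the selected $c$.

Each agent holds a guess $c_i$ and an integer counter $z_i$. One *step* of agent $i$ consists of two operations:

1. If $z_i\le0$, set $c_i\leftarrow\mathrm{Guess}(i)$.
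2. Run $\mathrm{Check}(i,c_i)$. Increase $z_i$ by one if it passes, and decrease $z_i$ by one otherwise.

> **Algorithm 3: `BAI-Wit`**, with $R_t=\lceil\log(4t/\delta)\rceil$
>
> **Initialize:** Set $S\leftarrow\emptyset$, $U\leftarrow[K]$ and all $z_i\leftarrow0$. Run $\mathrm{Enroll}(1)$.
>
> **First phase:** For $t=1,2,\dots$, as long as $|S|<M$, make the following *visit*.
> 1. Draw $i$ uniformly from $[N]$, and let $z$ be the current value of $z_i$.
> 2. Agent $i$ takes steps until $z_i\in\{z+1,-R_t\}$.
> 3. If $z_i=-R_t$, set $z_i\leftarrow0$ and run $\mathrm{Enroll}(i)$.
>
> **Second phase:** Compute the witness sets and reset all counters to $0$. Each agent $i$ takes steps until $z_i=R_N$, and then outputs $c_i$.

The next two theorems hold for every instance of Section 2, with no restriction on the cluster sizes.

**Theorem 4.1.** For every $\delta\in(0,1)$, `BAI-Wit` is $\delta$-PC.

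**Theorem 4.2.** Let $\delta,\beta\in(0,1)$. With probability at least $1-\delta-\beta$, `BAI-Wit` stops with the correct output and
$$T\lesssim\frac K{\Delta^2}\log\frac M\delta+\frac{MK}{\eta^2}\log\frac M{\delta\beta}+\frac{N\rho}{n_{\min}}\log\frac M\beta+\frac{NM}{\bar\eta^2}+V(n_{\max})\log\frac N{\delta\beta}.$$

**Remark 4.3 (Comparison with `BAI-Cl` and `BAI-Cl++`).** YKG assign agents to bandits uniformly at random. By Chernoff bounds, the clusters are then balanced with probability at least $1-2Me^{-N/(8M)}$. For balanced clusters and $\beta=\delta$, Theorem 4.2 gives
$$T\lesssim\Big(\frac K{\Delta^2}+\frac{MK}{\eta^2}\Big)\log\frac M\delta+\frac{NM}{\bar\eta^2}+N\min\Big\{\frac{\sqrt M}{\eta^2},\frac1{\eta_1^2}\Big\}\log\frac N\delta. \tag{1}$$
This improves the worst case of their bounds in three ways:

- The coefficient of $\Delta^{-2}$ falls from $MK$ to $K$.
- Without Assumption 2.2, the coefficient of $N\eta^{-2}\log(N/\delta)$ falls from $M$ to $\sqrt M$.
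- The terms $MK\eta^{-2}$ and $NM\eta^{-2}$ each lose a logarithmic factor.

The bounds of YKG depend on the individual gaps, so they can be smaller than (1) on instances where most gaps are large.

**Remark 4.4 (Knowledge of $\Delta$).** The algorithms of YKG do not use $\Delta$. Ours uses it only in line 4 of $\mathrm{Enroll}$, where any BAI routine with error $\gamma$ may be substituted. With successive elimination, the term $K\Delta^{-2}\log(M/\delta)$ becomes $K\Delta^{-2}\log(K\log(2/\Delta)/\delta)$, and the other terms are unchanged.

**Remark 4.5 (Communication Cost).** In the second phase, each agent receives one message of $O(\sum_c|W_c|)=O(M^{3/2})$ real numbers and arm indices. The agents then work in parallel and return one index each. This is more communication than `BAI-Cl` needs, and we claim no optimality for it.

## 5 Lower Bound

Define
$$\Phi=\Big(\frac K{\Delta^2}+\frac{MK}{\eta^2}\Big)\log\frac M\delta+\frac{N\rho\log M}{\underline n}+\frac{NM}{\bar\eta^2}+V(\overline n)\log\frac N\delta .$$
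The four summands are the costs of learning the best arms, discovering small clusters, guessing each agent's cluster, and verifying the guesses.

**Theorem 5.1.** Let $\delta\le1/8$. Then
$$T^*\gtrsim\frac{MK}{\eta^2}\log\frac M\delta+\frac{NM}{\bar\eta^2}+V(\overline n)\log\frac N\delta .$$
If $K\ge2M$, then $T^*\gtrsim\Phi$. Both bounds hold already for unit-variance Gaussian rewards.

*Proof Sketch:* We describe the source of $\sqrt M$, taking $\eta_1=0$. Use one bandit and one arm for each point and each non-vertical line of the plane $\mathbb F_q^2$, where $q\asymp\sqrt M$. A point bandit has mean $\eta$ on its own arm. A line bandit has mean $2\eta$ on its own arm and $\eta$ on the arms of its points. All other means are zero.

An agent at point $p$ must rule out the $q$ lines through $p$. Arm $p$ is useless for this, and every other arm gives evidence against at most one of these lines. The agent therefore needs order $q\eta^{-2}\log(1/\delta)$ pulls. Appendix A.6 gives the full proof for all terms.

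Together, the upper and lower bounds give our main result.

**Theorem 5.2 (Minimax sample complexity).** If $\delta\le1/8$ and $K\ge2M$, then $T^*\asymp\Phi$. For the balanced class, this is the right side of (1).

When $M\le K<2M$, the upper bound $T^*\lesssim\Phi$ still holds, but we do not claim that it is always tight. It is tight in the following cases, which include the setting of the optimality result of YKG.

**Corollary 5.3.** Let $\delta\le1/8$, $\eta=\Delta$, $N\ge 2M$ and $K\ge M$.

1. If $\eta_1=\Delta$, then for all $\underline n,\overline n$,
$$\Delta^2T^*\asymp MK\log\tfrac M\delta+NM+N\log\tfrac N\delta.$$
2. If $\eta_1=0$ and the class is balanced, then
$$\Delta^2T^*\asymp MK\log\tfrac M\delta+NM+N\sqrt M\log\tfrac N\delta.$$
3. If $\eta_1=0$ and the sizes are unrestricted, then
$$\Delta^2T^*\asymp MK\log\tfrac M\delta+NK\log M+NM\log\tfrac N\delta.$$

**Remark 5.4 (The class considered by YKG).** YKG treat instances with gaps at least $\Delta$ as satisfying both assumptions with parameter $\Delta$. Part 1 settles that setting. Assumption 2.2 does not follow from the gap condition, however, as the point–line instance shows. Parts 2 and 3 give the price of dropping it. Their lower bound of order $M(K-M)\Delta^{-2}\log(1/\delta)$ is proved with $\eta=\Delta$, and Theorem 5.2 shows that it does not extend to $\eta\gg\Delta$.

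## A Appendix

### A.1 Proof of Median Elimination

The following is due to Even-Dar et al. (2002). We include a proof for subGaussian sources.

**Proposition A.1.** For $\epsilon,\gamma\in(0,1]$, there are routines $\mathrm{ME}$ and $\mathrm{Max}$ with the guarantees stated in Section 4. Their sample bounds hold deterministically.

*Proof.* In round $s=1,2,\dots$ of $\mathrm{ME}$, put $\epsilon_s=\frac\epsilon3(3/4)^s$. Sample each surviving source $\lceil4\epsilon_s^{-2}\log(2^{s+1}/\gamma)\rceil$ times and keep the empirically better half, rounded up. Stop when one source remains.

A source more than $\epsilon_s$ below the best survivor ties or beats it with probability at most $\gamma2^{-s-1}$. The best surviving mean can drop by more than $\epsilon_s$ only if at least half of the survivors do so. By Markov's inequality, this has probability at most $\gamma2^{-s}$. Since $\sum_s\epsilon_s=\epsilon$, the accuracy claim follows.

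Round $s$ has at most $2^{2-s}|A|$ sources. The total cost is therefore
$$\lesssim |A|\epsilon^{-2}\sum_s(8/9)^s\big(s+\log(2/\gamma)\big)\lesssim|A|\epsilon^{-2}\log(2/\gamma).$$
For $\mathrm{Max}$, run $\mathrm{ME}(A,\epsilon/2,\gamma/2)$ and average $\lceil8\epsilon^{-2}\log(4/\gamma)\rceil$ fresh samples of the selected source. ∎

### A.2 Guarantees for the Subroutines

Call an agent *old* if its best arm is in the current set $S$, and *new* otherwise. A *fault* is either of the following events.

- **(F1)** $\mathrm{Enroll}$ is called on an old agent.
- **(F2)** In a call of $\mathrm{Enroll}$, one of the routines in lines 1, 4 and 5 fails, or $\hat\mu_k$ has error above $\varepsilon$ for some $k\in\{k_1^*,\dots,k_M^*\}$.

In Sections A.2–A.5 we analyze the execution stopped at its first fault.

**Proposition A.2.** A fault of type (F2) occurs with probability at most $\delta/2$. A call of $\mathrm{Enroll}(i)$ without a fault adds the best arm of agent $i$ to $S$. All calls together take $\lesssim(K\Delta^{-2}+MK\eta^{-2})\log(M/\delta)$ pulls.

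*Proof.* Each of the three routines fails with probability at most $\gamma$. The estimates of the $M$ best arms fail with probability at most $M\cdot\gamma/M$. There are at most $M$ calls, so the total is at most $4\gamma M=\delta/2$.

Assume inductively that $U$ contains every best arm outside $S$. Let $i$ be new, and let $v$ be its best mean. Its best arm lies in $U$ and has estimate at least $v-\varepsilon\ge\hat v-2\varepsilon$, so it enters $Q$. Every other bandit's best arm has estimate at most
$$v-\eta+\varepsilon\le\hat v-\eta+2\varepsilon<\hat v-\eta/2,$$
so it does not enter $Q$. Line 4 returns the best arm of $i$ because all gaps are at least $\Delta$. This completes the induction.

Lines 1, 2 and 5 cost $\lesssim K\eta^{-2}\log(M/\delta)$ per call. The sets $Q$ of different calls are disjoint, so line 4 costs $\lesssim K\Delta^{-2}\log(M/\delta)$ over all calls. ∎

**Proposition A.3.** If the first phase ends without a fault, then $\|\hat\mu^c-\hat\mu^{c'}\|_{W_c}\ge7\varepsilon$ for all distinct $c,c'\in S$. Moreover,
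$$\sum_mn_m|W_{k_m^*}|\le2\lceil\sqrt M\rceil N+n_{\max}M .$$

*Proof.* Let $c=k_a^*$ and $c'=k_b^*$ be distinct, labelled so that $\mu_{a,c}\ge\mu_{b,c'}$. Assumption 2.1 gives $\mu_{b,c}\le\mu_{b,c'}-\eta\le\mu_{a,c}-\eta$. Hence
$$\|\hat\mu^c-\hat\mu^{c'}\|_{\{c,c'\}}\ge\eta-2\varepsilon=14\varepsilon. \tag{2}$$
This conclusion is symmetric in $c$ and $c'$.

Now consider $W_c=A\cup B(c,A)$ and any $c'\ne c$. If $c'\in W_c$, the first claim follows from (2). Otherwise it follows from the definition of $B(c,A)$.

For fixed $A$, the sets $B(c,A)$ with $c\in A$ are pairwise disjoint, by (2) and the triangle inequality. Their sizes thus sum to at most $M$. Every set built in line 1 of Algorithm 2 therefore has size at most $s+M/s\le2s$. A set built in line 2 has size at most $s+|B(c,A)|$, and the terms $|B(c,A)|$ contribute at most $n_{\max}M$ to the weighted sum. ∎

Put $\lambda=M\bar\eta^{-2}$ and $\rho_c=\min\{|W_c|\eta^{-2},\eta_1^{-2}\}$. Then $\rho_c\le\lambda\le K\eta^{-2}$ and $\rho\le K\eta^{-2}$.

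**Proposition A.4.** Condition on any history without a fault.

1. With probability at least $19/20$, $\mathrm{Check}(i,c)$ correctly decides whether $c$ is the best arm of $i$. It costs $O(\rho)$ pulls in the first phase and $O(\rho_c)$ in the second.
2. If $i$ is old, $\mathrm{Guess}(i)$ returns its best arm with probability at least $39/40$. It costs $O(\lambda)$ pulls for any agent.

*Proof.* The costs follow from Proposition A.1. Suppose that the at most two calls of $\mathrm{Max}$ in a check succeed. Every $c\in S$ is the best arm of some bandit, so the test statistic satisfies the following bounds.

| Check | $c$ is best for $i$ | $c$ is not best for $i$ | Reason |
|---|---|---|---|
| full | $\le2\varepsilon$ | $\ge\eta-2\varepsilon$ | Assumption 2.1 |
| value | $\le\eta_1/4$ | $\ge3\eta_1/4$ | Assumption 2.2 |
| witness | $\le2\varepsilon$ | $\ge5\varepsilon$ | Proposition A.3 |

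For the last row, the largest source mean is $\|\mu_{\mathcal M(i),\cdot}-\hat\mu^c\|_{W_c}$. This is at most $\varepsilon$ in the first case and at least $7\varepsilon-\varepsilon$ in the second. In every row the threshold separates the two cases, which proves part 1.

For part 2, suppose first that $\eta_1\le\eta$. The best arm of an old agent exceeds all other arms of $S$ by at least $\eta$, so accuracy $\eta/2$ identifies it. If $\eta_1>\eta$, the correct indicator source has mean at least $19/20$ and the others have mean at most $1/20$, so accuracy $1/2$ suffices. ∎

### A.3 The Random Walk

For an old agent, define
$$y_i=\begin{cases}-z_i&\text{if }z_i>0\text{ and }c_i\text{ is not its best arm},\\ z_i&\text{otherwise.}\end{cases}$$
Each step changes $y_i$ by $\pm1$. The *score* of a step is the change in $y_i$ if the agent is old, and the change in $-z_i$ if it is new.

Given the past, every step has score $+1$ with probability at least $9/10$. Indeed, for a new agent, or an old agent with $z_i>0$, a correct check gives score $+1$. For an old agent with $z_i\le0$, a correct guess followed by a correct check does so. Proposition A.4 bounds both probabilities.

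A *selection* is a subsequence of steps in which the inclusion of each step is determined by the history before it. The selection rule may depend on the true instance. Let $Y_n$ be the sum of the first $n$ selected scores, padded with $+1$'s if the selection ends.

**Proposition A.5.** For every selection, all integers $R,g\ge1$, and all $x>0$:

- (a) $\mathbb P(\exists n:Y_n\le-R)\le9^{-R}$.
- (b) $\mathbb P(Y_g\le0)\le(3/5)^g$.
- (c) With probability at least $1-e^{-x}$, every $n$ satisfies $n\le3\max\{Y_n,0\}+2x$.

*Proof.* A score $\xi$ satisfies $\mathbb E[9^{-\xi}\mid\text{past}]\le1$ and $\mathbb E[3^{-\xi}\mid\text{past}]\le3/5$. Hence $9^{-Y_n}$ and $(5/3)^n3^{-Y_n}$ are nonnegative supermartingales starting at $1$. The maximal inequality for the first gives (a), and Markov's inequality for the second gives (b).

The maximal inequality for the second shows that, with probability at least $1-e^{-x}$, we have $n\log(5/3)\le Y_n\log3+x$ for all $n$. This implies (c). ∎

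Fix one of the two phases. An agent is *tracked* from the first moment of that phase at which it is old and $z_i=0$. A step of a tracked agent is *costly* if it starts from $y_i\le0$.

All counters are nonnegative whenever $S$ changes, and they move by one at each step. An old agent with $z_i\le0$ is therefore tracked. Consequently, every call of $\mathrm{Guess}$ by an old agent occurs in a costly step.

**Proposition A.6.** With probability at least $1-e^{-x}$, a given phase contains at most $7N+4x$ costly steps.

*Proof.* Suppose that at some time there have been more. Let $g_i$ count the steps that agent $i$ took while tracked, strictly before its latest costly step. Put $g_i=0$ if it has no costly step. Then $\sum_ig_i>6N+4x$. The scores of these $g_i$ steps sum to at most $0$, because $y_i$ starts at $0$ and ends at a nonpositive value.

For a fixed vector $(g_i)$, taking the first $g_i$ tracked steps of each agent is a selection. By Proposition A.5(b) and a union bound over vectors, the probability in question is at most
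$$\sum_{(g_i):\,\sum g_i>6N+4x}(3/5)^{\sum g_i}\le(3/4)^{6N+4x}\Big(\sum_{g\ge0}(4/5)^g\Big)^N=(3/4)^{6N+4x}\,5^N\le e^{-x}.\qquad∎$$

### A.4 Proof of Theorem 4.1

Suppose visit $t$ is to an old agent. It starts with $z_i\ge0$, so it can reach $-R_t$ only after passing through $z_i=y_i=0$. Select the steps of this visit that follow the first such moment. By Proposition A.5(a), the visit causes (F1) with probability at most $9^{-R_t}\le\delta^2/(16t^2)$. Summing over $t$ gives at most $\delta/4$. With Proposition A.2, the probability of any fault is at most $3\delta/4$.

Without a fault, every agent is old in the second phase. An agent that outputs a wrong arm has reached $y_i=-R_N$. By Proposition A.5(a), this happens for some agent with probability at most $N9^{-R_N}\le\delta/4$. The probability of a fault or a wrong output is thus at most $\delta$. ∎

### A.5 Proof of Theorem 4.2

Put $x=\log(6/\beta)$ and
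$$\tau=\Big\lceil\frac{2N}{n_{\min}}(\log M+x)\Big\rceil .$$
Each of the following six statements about the stopped execution fails with probability at most $e^{-x}$.

**(E1) There are at most $\tau$ visits.** Suppose $k_m^*\notin S$. A visit chooses an agent of bandit $m$ with probability $n_m/N$. Such a visit ends without a call of $\mathrm{Enroll}$ only if its scores sum to $-1$, which has probability at most $1/9$. So the probability that $\tau$ visits are completed without a fault while some best arm is still missing is at most
$$M\Big(1-\frac{8n_{\min}}{9N}\Big)^\tau\le e^{-x}.$$

**(E2) New agents take at most $3MR_\tau+2x$ steps in the first $\tau$ visits.** The scores an agent earns while new sum to $-z_i$, evaluated after its latest step as a new agent. This is positive only for an enrolled agent or the agent currently being visited. There are at most $M$ such agents, and each contributes at most $R_\tau$. Apply Proposition A.5(c).

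**(E3) Old agents take at most $6\tau+2x$ steps in the first $\tau$ visits.** Suppose agent $i$ receives $t_i$ of these visits. Then $z_i\le t_i$ throughout. Thus $y_i\ge-t_i$ when the agent becomes old, and $y_i\le t_i$ afterwards. The scores of all old agents therefore never sum to more than $2\tau$. Apply Proposition A.5(c).

**(E4), (E5) Each of the two phases has at most $7N+4x$ costly steps.** This is Proposition A.6.

**(E6) Every agent takes at most $3R_N+2(x+\log N)$ steps in the second phase.** Its scores sum to $y_i\le R_N$. Apply Proposition A.5(c) with $x+\log N$ in place of $x$, and take a union bound over agents.

By Section A.4, with probability at least $1-\delta-\beta$ all six statements hold and there is no fault or wrong output. The algorithm then stops, and it remains to count pulls.

The steps of the first phase cost
$$\lesssim(MR_\tau+x)(\rho+\lambda)+(\tau+x)\rho+(N+x)\lambda. \tag{3}$$
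Since $M\le\tau\le3N(\log M+x)$, we have
$$R_\tau\lesssim\log\frac M\delta+\log\frac\tau M,\qquad M\log\frac\tau M\lesssim\min\{\tau,\ N+M(\log M+x)\}.$$
Use the first entry of the minimum for the coefficient of $\rho$, and the second for the coefficient of $\lambda$. As $\rho,\lambda\le K\eta^{-2}$, the quantity (3) is
$$\lesssim\frac{MK}{\eta^2}\Big(\log\frac M\delta+x\Big)+\tau\rho+N\lambda .$$

In the second phase, every agent is tracked from the start, and a costly step takes $O(\lambda)$ pulls. Any other step of an agent of bandit $m$ consists only of a check of $k_m^*$. By Proposition A.3, this phase costs
$$\lesssim(N+x)\lambda+\log\frac N{\delta\beta}\sum_mn_m\rho_{k_m^*}\lesssim(N+x)\lambda+V(n_{\max})\log\frac N{\delta\beta}.$$
Adding the cost of $\mathrm{Enroll}$ from Proposition A.2 proves the theorem. ∎

### A.6 Proof of Theorem 5.1

Fix an algorithm that is $\delta$-PC on $\mathcal C$. Let $\overline T$ be the supremum of $\mathbb E_\nu T$ over the unit-variance Gaussian instances of $\mathcal C$. We may assume $\overline T<\infty$.

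A matrix $\theta\in\mathbb R^{N\times K}$ defines an environment in which the pair $(i,k)$ has reward distribution $\mathcal N(\theta_{ik},1)$. The algorithm can be run on any such matrix, even one outside $\mathcal C$. For $\theta\in\mathcal C$, let $o(\theta)$ be the correct output.

Let $T_{ik}$ count the pulls of $(i,k)$, and let $\mathrm{kl}$ denote binary relative entropy. We use Lemma 1 of Kaufmann et al. (2016) in the following form. If $\mathbb E_\theta T<\infty$ and $E$ is the event of stopping with a given output, then
$$\frac12\sum_{i,k}\mathbb E_\theta[T_{ik}]\,(\theta_{ik}-\theta'_{ik})^2\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_{\theta'}(E)\big). \tag{4}$$
The algorithm need not stop under $\theta'$. To see this, apply their lemma to $\min\{T,t\}$ and $E\cap\{T\le t\}$, let $t\to\infty$, and use the lower semicontinuity of $\mathrm{kl}$.

**Proposition A.7.** Let $(\theta,\theta')$ be a finitely supported random pair with $\theta\in\mathcal C$. Suppose that for some $D\ge1$ and $\sigma>0$:

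- (i) $\mathbb P(o(\theta)=o\mid\theta')\le1/D$ for every output $o$.
- (ii) $\mathbb E[(\theta_{ik}-\theta'_{ik})^2\mid\theta]\le\sigma$ for every $(i,k)$.

If $D\ge2$, then $\overline T\ge\log(D)/(2\sigma)$. If $\theta'\in\mathcal C$ and $o(\theta')\ne o(\theta)$ always hold, then $\overline T\ge\log(D/\delta)/(2\sigma)$ for any $D\ge1$.

*Proof.* Let $E_o$ be the event of stopping with output $o$. Averaging over the pair, put $p=\mathbb E\,\mathbb P_\theta(E_{o(\theta)})\ge7/8$ and
$$p'=\mathbb E\,\mathbb P_{\theta'}(E_{o(\theta)})=\mathbb E\sum_o\mathbb P(o(\theta)=o\mid\theta')\,\mathbb P_{\theta'}(E_o).$$
By (i), $p'\le1/D$. In the second case, only outputs that are wrong for $\theta'$ contribute, so $p'\le\delta/D$. In both cases $p'\le1/2$.

Average (4) over the pair, using (ii) and the joint convexity of $\mathrm{kl}$. With $h$ the binary entropy, we have $h(p)\le h(7/8)<\frac58\log2$. Hence
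$$\frac{\sigma\overline T}2\ge\mathrm{kl}(p,p')\ge\frac78\log\frac1{p'}-h(p)\ge\frac14\log\frac1{p'}.\qquad∎$$

**Marks.** Four of the five constructions below use the same scheme. We specify a base matrix, some modifications of it called *marks*, and a family $\mathcal F$ of sets of $D$ marks. Draw a set uniformly from $\mathcal F$ and apply its marks to obtain $\theta'$. Undo one uniformly chosen mark to obtain $\theta$.

In each construction the matrix determines its marks, and undoing different marks gives different correct outputs. So (i) holds. Given $\theta$, the undone mark is uniform among the *extensions* of $\theta$, meaning the marks that complete its set to a member of $\mathcal F$. We verify (ii) by counting extensions.

Below, $e_k$ is the $k$th unit vector and $\mu_m$ is the mean vector of bandit $m$. We repeatedly use $\lfloor u\rfloor\ge u/2$ for $u\ge1$, and $\lfloor u\rfloor-1\ge u/3$ for $u\ge2$.

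#### Learning the best arms

In Claims 1 and 2, the agents are spread evenly over the bandits, so the cluster sizes are admissible. The means described lie in $[0,3]$. We then add $4m$ to all means of bandit $m$, which preserves the gaps and ensures Assumption 2.2.

**Claim 1.** $\overline T\gtrsim MK\eta^{-2}\log(M/\delta)$.

*Proof.* Start from $\mu_m=\eta e_m$. A mark is an unordered pair $\{a,b\}\subseteq[K]$ with $a\le M$. It adds $2\eta e_b$ to $\mu_a$ and, if $b\le M$, adds $2\eta e_a$ to $\mu_b$. Let $\mathcal F$ consist of all sets of $D=\lceil M/4\rceil$ disjoint pairs.

Best arms remain distinct, and all gaps are at least $\eta$. So $\theta,\theta'\in\mathcal C$, and their correct outputs differ.

The marks of $\theta$ leave $u>M/2$ indices of $[M]$ unused, and $w\ge\max\{2,K/2\}$ indices of $[K]$ unused. Thus there are at least $u(w-1)/2\ge MK/16$ extensions. Each entry is changed by at most one extension, and by the amount $2\eta$. Apply Proposition A.7 with $\sigma=64\eta^2/(MK)$, noting that $\log(D/\delta)\ge\frac12\log(M/\delta)$. ∎

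**Claim 2.** If $K\ge2M$, then $\overline T\gtrsim K\Delta^{-2}\log(M/\delta)$.

*Proof.* Choose disjoint sets $A_1,\dots,A_M\subseteq[K]\setminus[M]$, each of size $\lfloor K/M\rfloor-1\ge K/(3M)$. Start from
$$\mu_m=(\eta+\Delta)e_m+\eta\sum_{k\in A_m}e_k.$$
A mark $(m,k)$ with $k\in A_m$ adds $2\Delta e_k$ to $\mu_m$. Let $\mathcal F$ consist of all sets of $D=\lceil M/2\rceil$ marks on distinct bandits.

All gaps are at least $\Delta$. In each bandit, the best mean exceeds $\eta$ and the best arms of the other bandits have mean zero. So $\theta,\theta'\in\mathcal C$, and their correct outputs differ.

There are at least $(M/2)\cdot K/(3M)=K/6$ extensions, and each entry is changed by at most one of them. Apply Proposition A.7 with $\sigma=24\Delta^2/K$. ∎

In the remaining claims we may assume $\eta_1\le\eta$. Indeed, replacing $\eta$ by $\bar\eta$ can only shrink $\mathcal C$, and it leaves $\bar\eta$, $\rho$ and $V$ unchanged.

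#### Discovering small clusters

**Claim 3.** If $K\ge2M$, then $\overline T\gtrsim N\rho\log(M)/\underline n$.

*Proof.* Let $j=\lfloor M/2\rfloor$. Spread all agents evenly over $M-j$ bandits with $\mu_m=\eta e_m$. Each of these clusters has a size $n\in[2\underline n,\overline n]$. Inside it, fix $\lfloor n/\underline n\rfloor-1$ disjoint blocks of $\underline n$ agents. The total number $J$ of blocks satisfies $J\ge N/(3\underline n)\ge2M/3$. Hence
$$J-j\ge J/4\ge N/(12\underline n).$$

A mark consists of a block and an arm $k>M$. If the block lies in cluster $m$, the mark changes its rows to $(\eta-\eta_1)e_m+2\eta e_k$. Let $\mathcal F$ consist of all sets of $D=j+1$ marks with distinct blocks and distinct arms.

The matrix $\theta$ has exactly $M$ clusters, all of admissible size. Its best arms are distinct and its gaps are at least $\eta$. The mean of each best arm falls by at least $\eta_1$ in every other bandit. Thus $\theta\in\mathcal C$.

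There are $(J-j)(K-M-j)$ extensions, and $K-M-j\ge K/4$. An entry in a column $k>M$ is changed by $2\eta$ under at most one extension. An entry in any other column is changed by $\eta_1$ under at most $K-M-j$ extensions. So (ii) holds with
$$\sigma=\frac{12\underline n}N\max\Big\{\frac{16\eta^2}K,\eta_1^2\Big\}\lesssim\frac{\underline n}{N\rho}.$$
Since $D\ge\max\{2,\sqrt M\}$, the first conclusion of Proposition A.7 proves the claim. That conclusion does not require $\theta'\in\mathcal C$. ∎

#### Guessing and verifying

Put $r=\lfloor\overline n/2\rfloor$. Then $\lfloor N/M\rfloor\le r\le N/2$ and $r\ge\overline n/3$.

The last two constructions use a set $F$ of at most $N/2$ *free* agents. The other agents are spread evenly over the $M$ bandits, which gives each bandit between $\underline n$ and $\lceil\overline n/2\rceil$ of them. The sizes are therefore admissible whenever no bandit receives more than $r$ free agents.

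**Claim 4.** $\overline T\gtrsim NM\eta^{-2}$.

*Proof.* Let $\mu_m=\eta e_m$. Form $F$ from $\lfloor N/M\rfloor$ groups of $\lfloor M/2\rfloor$ agents, so that $N/6\le|F|\le N/2$. To obtain $\theta\in\mathcal C$, assign each group to the bandits by an independent uniform injection.

Choose $i\in F$ uniformly, and choose $b$ uniformly among the bandits unused by the group of $i$. Obtain $\theta'$ by adding $\eta e_b$ to row $i$.

Exactly one row of $\theta'$ has two nonzero entries, and each is equally likely to be the added one. So (i) holds with $D=2$. Given $\theta$, any entry changes with probability at most $2/(|F|M)$. Apply Proposition A.7 with $\sigma=12\eta^2/(NM)$. ∎

**Claim 5.** $\overline T\gtrsim V(\overline n)\log(N/\delta)$.

*Proof.* Consider disjoint sets $P,L\subseteq[M]$ of *points* and *lines*, with an incidence relation. Suppose that each point lies on exactly $d\ge1$ lines, and that two lines share at most one point. Define
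$$\mu_m=\eta e_m\quad(m\notin L),\qquad\mu_\ell=2\eta e_\ell+(\eta-\eta_1)\sum_{p\text{ on }\ell}e_p\quad(\ell\in L).$$
The best arm of each bandit $m$ is arm $m$, all gaps are at least $\eta$, and Assumption 2.2 holds.

Give each point bandit $f$ free agents, where $1\le f\le r$ and $|F|=f|P|\le N/2$. Write $p(i)$ for the point of free agent $i$. A mark $(i,\ell)$, with $\ell$ a line through $p(i)$, moves agent $i$ to bandit $\ell$. Let $\mathcal F$ consist of all sets of $D=\lceil f/2\rceil$ marks on distinct agents. No bandit receives more than $f$ free agents. So $\theta,\theta'\in\mathcal C$, and their correct outputs differ.

There are $(|F|-D+1)d\ge|F|d/2$ extensions. The entry $(i,p(i))$ is changed by $\eta_1$ under at most $d$ of them. Every other entry is changed by at most $2\eta$, and under at most one extension, because two lines through $p(i)$ share no other point. So (ii) holds with
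$$\sigma=\frac2{|F|}\max\Big\{\eta_1^2,\frac{4\eta^2}d\Big\},$$
and Proposition A.7 gives
$$\overline T\gtrsim|F|\min\Big\{\frac d{\eta^2},\frac1{\eta_1^2}\Big\}\log\frac f\delta. \tag{5}$$
We apply (5) to two incidence structures.

*Stars.* Take
$$f=r,\qquad |P|=\min\{\lfloor N/(2r)\rfloor,\lfloor M/2\rfloor\},\qquad d=\lfloor M/|P|\rfloor-1.$$
Give each point $d$ lines that contain no other point. Then $|F|\ge N/6$ and $|F|d\ge rM/3\ge\overline nM/9$. So (5) yields $\overline T\gtrsim V_1\log(r/\delta)$, where $V_1=\min\{\overline nM\eta^{-2},N\eta_1^{-2}\}$. By Claim 4,
$$V_1\log\frac Nr\le\frac{\overline nM}{\eta^2}\cdot\frac Nr\le\frac{3NM}{\eta^2}\lesssim\overline T .$$
Adding the two bounds gives $\overline T\gtrsim V_1\log(N/\delta)$.

*The affine plane.* Put $V_2=N\min\{\sqrt M\eta^{-2},\eta_1^{-2}\}$. If $M<8$, then $V_2\le2V_1$, and the previous case gives $\overline T\gtrsim V_2\log(N/\delta)$.

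Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt{M/8}\le q\le\sqrt{M/2}$. Take the $q^2$ points and the $q^2$ non-vertical lines of $\mathbb F_q^2$, so that $d=q$. With $f=\lfloor N/M\rfloor$, we have $N/16\le|F|\le N/2$. So (5) yields $\overline T\gtrsim V_2\log(f/\delta)$. By Claim 4,
$$V_2\log\frac Nf\le\frac{N\sqrt M\log(2M)}{\eta^2}\lesssim\frac{NM}{\eta^2}\lesssim\overline T .$$
Hence $\overline T\gtrsim V_2\log(N/\delta)$ in this case too. The claim follows from $V(\overline n)\le V_1+V_2$. ∎

Claims 1, 4 and 5 give the first statement of Theorem 5.1. All five claims together give the second. ∎

### A.7 Proof of Theorem 5.2 and Corollary 5.3

The lower bound is Theorem 5.1. For the upper bound, run `BAI-Wit` with confidence parameter $\delta/2$. Whenever a run is about to exceed $C\Phi$ pulls, abandon it and start afresh.

By Theorem 4.2 with $\beta=1/4$, there is a universal $C$ such that each run finishes with probability at least $1/2$ on every instance of $\mathcal C$. The expected number of runs is then at most $2$. Each run returns a wrong output with probability at most $\delta/2$. So the restarted algorithm is $\delta$-PC and satisfies $\mathbb ET\le2C\Phi$. This holds for all $K\ge M$.

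For the balanced class, $\underline n\ge N/(4M)$ and $\overline nM\le3N$. Hence $N\rho\log(M)/\underline n\le4MK\eta^{-2}\log M$ and $V(\overline n)\asymp N\min\{\sqrt M\eta^{-2},\eta_1^{-2}\}$. This reduces $\Phi$ to the right side of (1) and proves Theorem 5.2.

The three expressions in Corollary 5.3 are the corresponding values of $\Delta^2\Phi$, up to constants. It remains to check that, when $K<2M$, the first bound of Theorem 5.1 already has order $\Phi$. Since $\eta=\Delta$, the term $K\Delta^{-2}\log(M/\delta)$ is at most $MK\eta^{-2}\log(M/\delta)$. The term $N\rho\log(M)/\underline n$ is at most

- $NM\Delta^{-2}$ in part 1,
- $4MK\Delta^{-2}\log M$ in part 2,
- $2NM\Delta^{-2}\log N$ in part 3.

Each of these is at most a constant multiple of that first bound. ∎
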